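\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\um}{\underline{\mu}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Unbiased Estimation of the Selected Location Parameter:\\ A Sharp Tail Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider $k\ (\geq 2)$ independent populations with unknown location parameters and a known error density, and select the one that yields the largest observation. The selected location parameter has an unbiased estimator when the errors are exponential, and has none when they are normal. We determine how light the tails must be to guarantee such an estimator, whatever the shape of the density. Let $b\geq1$ be nondecreasing with $b(x^2)=O(b(x))$. We prove that every density bounded by $C\exp\{-cx^2b(|x|)\}$ admits an unbiased estimator if and only if $\int_1^\infty dx/(xb(x))<\infty$. Thus tails of order $\exp\{-cx^2(\log|x|)^p\}$ are sufficient exactly when $p>1$. The existence result needs no smoothness or symmetry, allows different error laws, and holds for the population of any rank. For errors with bounded support we give an explicit estimator with bounded risk, as a series over the zeros of the characteristic function. Finally, we construct lifetime densities, with ratio to the exponential density uniformly as close to one as desired, for which the selected guarantee time has no unbiased estimator.
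\end{abstract}

\noindent{\it AMS 2020 SUBJECT CLASSIFICATIONS:} 62F07, 62F10, 30D20

\section{Introduction}

When the apparently best of several machines or treatments is chosen, its observed performance tends to overstate its true performance. A basic question of estimation following selection is whether this bias can be removed exactly, using only the data on which the choice was made.

For normal populations it cannot; see Stein (1964) and Putter and Rubinstein (1968), and Vellaisamy (2009) for further negative results. This led to estimators that use a second stage of sampling, such as that of Cohen and Sackrowitz (1989). For exponential populations with unknown guarantee times the bias can be removed. Misra and Singh (1993) found the uniformly minimum variance unbiased estimator (UMVUE) of the selected guarantee time when the scale is known. Starting from their identity, Masihuddin and Misra (2021) obtained the UMVUE for two populations with a common unknown scale, after selection of either the best or the worst population. Misra and van der Meulen (2001) treated general truncation parameter families, and Nematollahi and Jafari Jozani (2016) considered other parametric functions and losses.

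Such positive results rest on an explicit solution of an integral equation, as in the $(u,v)$ method of Robbins (1988); see also Zhang (2005). The solution comes from the special form of the family. For infinitely divisible errors without a normal component, a solution can likewise be read off from a known covariance identity (Arras and Houdr\'e, 2018, Proposition 3.1). None of this tells us what to expect from a general error density. In particular, it leaves open whether the exponential or the normal behaviour is the typical one.

We show that unbiased estimation is always possible once the tails are slightly lighter than normal, and we find how much lighter they must be. Let $b:[0,\infty)\to[1,\infty)$ be nondecreasing, with $b(x^2)\leq Db(x)$ for some constant $D$. Let $\mathcal F_b$ be the class of densities $f$ such that
\begin{equation}\label{class}
f(x)\leq C\exp\{-cx^2b(|x|)\},\qquad x\in\R,
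\end{equation}
for some $c,C>0$. Our main result (Theorem \ref{main}) is that the selected location parameter is unbiasedly estimable for every $f\in\mathcal F_b$ if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{dx}{x\,b(x)}<\infty .
\end{equation}
We know of no earlier existence theorem for this problem that assumes only a bound on the density, even for errors with bounded support. The general solvability theory of convolution equations (Malgrange, 1956; Ehrenpreis, 1960) does not supply one, since it requires lower bounds on the characteristic function that fail for smooth densities.

Section 2 contains the notation and reduces the problem to one dimension. Section 3 proves existence, for the best population, the worst population and every intermediate rank. Section 4 proves that \eqref{test} is necessary. Section 5 gives an explicit estimator for bounded errors. Section 6 shows that a guarantee time and a nearly exponential density are not enough for unbiased estimation. Section 7 has some closing remarks.

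\section{Preliminaries and Formulation}

The following notation is used throughout.
\begin{itemize}
\item $I(\cdot)$ is an indicator, $\|\cdot\|_p$ is the norm of $L^p(\R)$, and $*$ is convolution.
\item $c$ and $C$ are positive constants whose values may change between occurrences.
\item $\varphi(t)=\int e^{itx}f(x)\,dx$ is the characteristic function of a density $f$.
\item When $\varphi$ is entire, $\sum_z$ is a sum over its complex zeros, and $n(\zeta,r)$ is the number of zeros in the closed disc with centre $\zeta$ and radius $r$. Multiplicities are always counted.
\end{itemize}

We observe $\uX=(X_1,\ldots,X_k)$, $k\geq2$, where $X_i=\mu_i+\varepsilon_i$ and $\um=(\mu_1,\ldots,\mu_k)\in\R^k$ is unknown. The errors $\varepsilon_i$ are independent, with known densities $f_i$ and means $m_i$. Each $X_i$ may be a single observation or a statistic such as a sample mean or minimum.

Let $Z_1<\cdots<Z_k$ be the ordered observations, and define $M_r$ by $X_{M_r}=Z_r$. The natural rule selects $M=M_k$ as the best population and $M_1$ as the worst. An estimator $\delta$ is \emph{unbiased} for $\mu_{M_r}$ if
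\[
\E_{\um}|\delta(\uX)|<\infty\quad\text{and}\quad\E_{\um}\big(\delta(\uX)-\mu_{M_r}\big)=0,\qquad\forall\,\um\in\R^k .
\]
Our nonexistence results impose no other condition on $\delta$.

For an error $\varepsilon$ with density $f$ and mean $m$, put
\[
B(\theta)=\E\big[(\varepsilon-m)I(\theta+\varepsilon>0)\big].
\]
We call a Borel function $H$ a \emph{corrector} for $f$ if
\begin{equation}\label{corr}
\E H(\theta+\varepsilon)=B(\theta),\qquad\forall\,\theta\in\R .
\end{equation}
Let $Y_{i,1}<\cdots<Y_{i,k-1}$ be the ordered observations other than $X_i$. Put $Y_{i,0}=-\infty$, $Y_{i,k}=\infty$ and $H(\pm\infty)=0$. The next lemma is the $(u,v)$ method in the form we need.

\begin{lemma}\label{uv}
Let $H_i$ be a corrector for $f_i$, and suppose that $\E_{\um}|H_i(X_i-X_l)|<\infty$ for all $\um$ and all $i\neq l$. Then
\begin{equation}\label{est}
\delta_r(\uX)=Z_r-m_{M_r}-\sum_{i=1}^k\big[H_i(X_i-Y_{i,r-1})-H_i(X_i-Y_{i,r})\big]
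\end{equation}
is a location equivariant unbiased estimator of $\mu_{M_r}$.
\end{lemma}

\begin{proof}
Each finite $Y_{i,r}$ is one of the $X_l$, $l\ne i$, so $\delta_r$ is integrable. Almost surely,
\[
Z_r-m_{M_r}-\mu_{M_r}=\sum_{i=1}^k(\varepsilon_i-m_i)\big[I(X_i>Y_{i,r-1})-I(X_i>Y_{i,r})\big].
\]
In the $i$th term, condition on the observations other than $X_i$ and apply \eqref{corr}. An infinite threshold contributes mean zero.
\end{proof}

For the standard exponential density, $H(x)=e^xI(x<0)$ is a corrector. Then $\delta_k=Z_k-1-\sum_{i<k}e^{-(Z_k-Z_i)}$, which is the estimator of Misra and Singh (1993).

Replacing $\mu_i$ by $\mu_i+m_i$ changes the target by the observable quantity $m_{M_r}$. In Sections 3 and 5 we may therefore take all errors to have mean zero.

\section{An unbiased estimator under a tail condition}

Let $\varepsilon$ have mean zero and a bounded density $f$. Suppose that $\log\E e^{y|\varepsilon|}\leq\Lambda(y)$ for $y\geq0$, where $\Lambda$ is nondecreasing and
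\begin{equation}\label{Lam}
\int_1^\infty\frac{\Lambda(y)}{y^3}\,dy<\infty .
\end{equation}
Then $\varphi$ is entire, $|\varphi(\zeta)|\leq e^{\Lambda(|\zeta|)}$, and $\Lambda(y)=o(y^2)$. We first express $B$ through the zeros of $\varphi$.

\begin{lemma}\label{had}
Let $K(t)=-\varphi'(t)/(t\varphi(t))$.
\begin{itemize}
\item[(i)] We have $\sum_z|z|^{-2}<\infty$ and $\displaystyle K(t)=\sum_z\frac1{z(z-t)}$.
\item[(ii)] We have $\int B(\theta)e^{-it\theta}d\theta=\varphi(t)K(t)$. This function is integrable, and
\[
B(\theta)=\frac1{2\pi}\int e^{it\theta}\varphi(t)K(t)\,dt,\qquad\forall\,\theta\in\R .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Jensen's formula gives $n(0,r)\leq\Lambda(er)$. Since $\varphi(0)=1$, it follows that $\sum_z|z|^{-2}=2\int_0^\infty n(0,r)r^{-3}dr<\infty$. By Hadamard's theorem,
\[
\varphi(\zeta)=e^{a_1\zeta+a_2\zeta^2}P(\zeta),\qquad P(\zeta)=\prod_z(1-\zeta/z)e^{\zeta/z}.
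\]
Here $\log|P(\zeta)|\leq C\sum_z\min(|\zeta/z|^2,|\zeta/z|)=o(|\zeta|^2)$. The means of $\log|\varphi|$ and $\log|P|$ over $|\zeta|=r$ are nonnegative, and both functions are bounded above there by $o(r^2)$. So the means of their absolute values are $o(r^2)$, which forces $a_2=0$. Also $a_1=\varphi'(0)=0$. Logarithmic differentiation gives the series.

(ii) The function $B(\theta)=\int_{-\theta}^\infty xf(x)\,dx$ is continuous and integrable. Integration by parts shows that its transform is $-\varphi'(t)/t$. This is bounded near zero. It is integrable at infinity because $xf(x)$, and hence $\varphi'$, is in $L^2$. Fourier inversion applies.
\end{proof}

Formally, a corrector is the inverse Fourier transform of $K$. But $K$ may have real poles, and it is large near clusters of zeros. We shall invert only the part of $K$ that comes from sparsely placed zeros. The rest is handled by duality, using the fact that a cluster of zeros makes the transform of every signed mixture of translates of $f$ small. The use of duality to obtain unbiased estimators goes back to Barankin (1949) and Stein (1950).

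Define
\[
\omega(r)=\Lambda(2r)+r^{3/2},\qquad W(x)=2\pi\int_{\mathbb C}e^{2|x||\zeta|-2\omega(|\zeta|)}\,d^2\zeta ,
\]
where $d^2\zeta$ is area measure. By \eqref{Lam},
\begin{equation}\label{dy}
\sum_{j\geq1}4^{-j}\omega(18\cdot2^j)<\infty .
\end{equation}
Also $\E W(\theta+\varepsilon)<\infty$ for every $\theta$. As $f$ is bounded, its translates lie in $L^2(W\,dx)$. Let $\mathcal V$ be the space of their finite linear combinations.

\begin{lemma}\label{key}
There is a decomposition $K=A+R$ on the real line, off the zeros of $\varphi$, such that
\begin{itemize}
\item[(i)] $A(t)=\int H_1(x)e^{-itx}dx$ for some $H_1\in L^1(\R)$;
\item[(ii)] for every $v\in\mathcal V$, with $G(t)=\int e^{itx}v(x)\,dx$,
\[
\int|G(t)R(t)|\,dt\leq C\Big(\int|v|^2W\,dx\Big)^{1/2},
\]
where $C$ does not depend on $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth nonincreasing function on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_j(r)=\chi(2^{-j}r)-\chi(2^{1-j}r)$. For a zero $z$, let $J_z$ be the largest integer $j\geq0$ with $2^j\leq|z|/4$, and let $J_z=0$ if $|z|<4$. Multiply the term $1/(z(z-t))$ of $K$ by the partition
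\[
1=\chi(|t-z|)+\sum_{j=1}^{J_z}\chi_j(|t-z|)+\big[1-\chi(2^{-J_z}|t-z|)\big].
\]
This gives an \emph{inner} piece, \emph{middle} pieces $k_{z,j}$ for $1\leq j\leq J_z$, and an \emph{outer} piece $o_z$.

Write $L=2^j$. On the support of $k_{z,j}$ we have $L/2\leq|t-z|\leq2L\leq|z|/2$. Therefore, on this support,
\begin{equation}\label{mid}
|t|\geq2L,\qquad|k_{z,j}(t)|\leq\frac C{L|t|},\qquad|k_{z,j}'(t)|\leq\frac C{L^2|t|}.
\end{equation}
Call the pair $(z,j)$ \emph{sparse} if $n(z,4L)\leq2\omega(18L)$, and \emph{crowded} otherwise. Let $A$ be the sum of the outer pieces and the sparse middle pieces. Let $R$ be the sum of the inner pieces and the crowded middle pieces. The series for $K$ converges absolutely, so $K=A+R$.

(i) We use the Carlson--Beurling inequality, which follows from the Cauchy--Schwarz inequality and Plancherel's theorem. It states that if $a,a'\in L^2$, then $a(t)=\int h(x)e^{-itx}dx$ with
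\begin{equation}\label{CB}
\|h\|_1\leq C\|a\|_2^{1/2}\|a'\|_2^{1/2}.
\end{equation}
On the support of $o_z$ we have $|t-z|\geq\frac12(2^{J_z}+|t-\re z|)$, and $2^{J_z}\geq|z|/8$. Hence $\|o_z\|_2\leq C|z|^{-3/2}$ and $\|o_z'\|_2\leq C|z|^{-5/2}$. The bound in \eqref{CB} is then $C|z|^{-2}$, which is summable over $z$.

For fixed $j$, let $a_j$ be the sum of the sparse pieces $k_{z,j}$. All zeros that contribute at a given $t$ lie within $4L$ of any one of them, so there are at most $2\omega(18L)$ of them. By \eqref{mid},
\[
\|a_j\|_2\leq C\omega(18L)L^{-3/2},\qquad\|a_j'\|_2\leq C\omega(18L)L^{-5/2}.
\]
The bound in \eqref{CB} is now $C\omega(18L)L^{-2}$, which is summable over $j$ by \eqref{dy}. This proves (i).

(ii) Let $v\neq0$, and define
\[
G^*(t)=\sup_{\zeta\in\mathbb C}|G(t+\zeta)|e^{-\omega(|\zeta|+1)} .
\]
The mean value inequality on unit discs gives $G^*(t)^2\leq\int_{\mathbb C}|G(t+\zeta)|^2e^{-2\omega(|\zeta|)}d^2\zeta$. Integrating in $t$ and using Plancherel's theorem, we get
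\begin{equation}\label{max}
\int G^*(t)^2dt\leq\int|v|^2W\,dx .
\end{equation}

Fix a real $t$ with $G(t)\neq0$, and put $\lambda=\log(G^*(t)/|G(t)|)$. The function $G$ is $\varphi$ times an entire function, so it vanishes at the zeros of $\varphi$ with at least the same multiplicities. Jensen's formula for $G$ gives
\begin{equation}\label{jen}
\sum_{|z-t|\leq r}\log\frac r{|z-t|}\leq\lambda+\omega(r+1),\qquad r>0 .
\end{equation}

An inner piece contributes at $t$ only if $|z-t|\leq2$, and then $|z|\geq c(1+|t|)$. A finite sum of numbers that are at least $2$ does not exceed their product. So \eqref{jen} with $r=4$ yields
\[
\sum_{|z-t|\leq2}\frac4{|z-t|}\leq e^{\lambda+\omega(5)} .
\]
Thus the inner pieces contribute at most $Ce^\lambda/(1+|t|)$ to $|R(t)|$.

Suppose that a crowded piece of index $j$ contributes at $t$. Then $n(t,6L)>2\omega(18L)$. On the other hand, \eqref{jen} with $r=6eL$ gives $n(t,6L)\leq\lambda+\omega(18L)$. Together these imply $n(t,6L)\leq2\lambda\leq2e^\lambda$. By \eqref{mid}, the crowded pieces of index $j$ contribute at most $C2^{-j}e^\lambda/(1+|t|)$.

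Summing these bounds, we obtain $|G(t)R(t)|\leq CG^*(t)/(1+|t|)$ for almost every $t$. The Cauchy--Schwarz inequality and \eqref{max} give (ii).
\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{exist}
Suppose that the densities $f_1,\ldots,f_k$ are bounded and that
\begin{equation}\label{cond}
\int_1^\infty\frac{\log\E e^{y|\varepsilon_i|}}{y^3}\,dy<\infty,\qquad i=1,\ldots,k .
\end{equation}
Then, for every rank $r$, the parameter $\mu_{M_r}$ has a location equivariant unbiased estimator of the form \eqref{est}.
\end{theorem}

\begin{proof}
Centering the errors preserves \eqref{cond}. Take $\Lambda(y)=\sum_i\log\E e^{y|\varepsilon_i|}$. Fix $i$, and apply the lemmas to $f=f_i$.

The function $\theta\mapsto\int H_1(x)f(x-\theta)\,dx$ is continuous and integrable, with transform $\varphi A$. This transform equals $\varphi K-\varphi R$, so it is integrable. Fourier inversion and Lemma \ref{had}(ii) give
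\begin{equation}\label{rem}
B(\theta)-\int H_1(x)f(x-\theta)\,dx=\frac1{2\pi}\int e^{it\theta}\varphi(t)R(t)\,dt,\qquad\forall\,\theta\in\R .
\end{equation}
By Lemma \ref{key}(ii), the linear functional $v\mapsto(2\pi)^{-1}\int GR\,dt$ is bounded on $\mathcal V\subset L^2(W\,dx)$. By the Riesz representation theorem it has the form $v\mapsto\int H_2v\,dx$, where $\int|H_2|^2W^{-1}dx<\infty$. Taking $v=f(\cdot-\theta)$ and using \eqref{rem}, we see that $H=\re(H_1+H_2)$ is a corrector for $f$.

It remains to check the integrability required in Lemma \ref{uv}. For $l\neq i$, the variable $\Delta=X_i-X_l$ has a density bounded by $\|f\|_\infty$. Hence
\[
\E|H(\Delta)|\leq\|f\|_\infty\|H_1\|_1+\Big(\int|H_2|^2W^{-1}dx\Big)^{1/2}\big(\|f\|_\infty\,\E W(\Delta)\big)^{1/2}.
\]
Since $\E e^{2y|\Delta|}\leq\exp\{2y|\mu_i-\mu_l|+\Lambda(2y)\}$, the definition of $W$ gives $\E W(\Delta)<\infty$.
\end{proof}

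\begin{remark}\rm
Theorem \ref{exist} covers all bounded densities with bounded support, including a normal density truncated arbitrarily far out. It also covers Gompertz lifetimes, Weibull lifetimes with shape greater than two, and densities proportional to $e^{-|x|^p}$ with $p>2$. Its hypotheses pass from a parent density to the sample mean and to each order statistic. So it applies to selection by sample means or sample minima, with arbitrary and unequal sample sizes.
\end{remark}

\section{Necessity of the tail condition}

Let $b$ be as in Section 1, where we may take $D$ to be an integer. We construct a density in $\mathcal F_b$ for which unbiased estimation forces \eqref{test}. The density has small oscillating components at geometrically growing frequencies. Each component requires a certain amount of the integral of $|\delta|$ near the set $x_1=x_2$, and these amounts add up.

Put $a=4D$, $\ell_0=1$, $\ell_m=\lceil b(a^m)\rceil$ for $m\geq1$, and $d_m=\ell_m-\ell_{m-1}$. For $m\geq1$ we have $\ell_{m+1}\leq\ell_{2m}\leq D\ell_m$. So $\ell_m$ grows at most like a power of $m$, and $b(x)$ at most like a power of $\log x$. Define
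\[
g_m(\zeta)=(1+a^{-2m}\zeta^2)^{a^{2m}}e^{-\zeta^2},\qquad
\Gamma_p(\zeta)=e^{-\ell_p\zeta^2}\prod_{m>p}g_m(\zeta)^{d_m},\quad p\geq0 .
\]
For $|\zeta|\leq a^m/2$,
\begin{equation}\label{tay}
|\log g_m(\zeta)|\leq Ca^{-2m}|\zeta|^4,\qquad|(\log g_m)''(\zeta)|\leq Ca^{-2m}|\zeta|^2 .
\end{equation}
Thus each $\Gamma_p$ is even, entire, and positive on $\R$. On $\R$, each $g_m$ is at most one and decreases with $|x|$.

\begin{lemma}\label{gam}
The following hold for real $x$ and $u$, with constants depending only on $b$ and $D$.
\begin{itemize}
\item[(i)] $\Gamma_0(x)\leq C\exp\{-cx^2b(|x|)\}$.
\item[(ii)] $\Gamma_p(x)\leq(1+x^2)^{1-\ell_p}\Gamma_0(x)$.
\item[(iii)] $|\Gamma_p(x+iu)|\leq\Gamma_0(x)\exp\{C_0u^2[\ell_p+b(|x|+|u|)]\}$ for some $C_0\geq1$.
\item[(iv)] $\Gamma_p(\zeta)=\exp\{-\ell_p\zeta^2+O(\ell_pa^{-2p}|\zeta|^4)\}$ for $p\geq1$ and complex $|\zeta|\leq a^p$.
\end{itemize}
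\end{lemma}

\begin{proof}
If $a^m\leq|x|$, then $\log g_m(x)\leq-(1-\log2)x^2\leq-x^2/4$. So, for $a^m\leq|x|<a^{m+1}$ and $m\geq1$, we have $\Gamma_0(x)\leq e^{-\ell_mx^2/4}$ and $\ell_m\geq b(|x|)/D$. This proves (i). Bernoulli's inequality gives $g_m(x)\geq(1+x^2)e^{-x^2}$, which proves (ii).

For (iii), put $r=|x|+|u|$, and let $m_0\geq1$ be the least integer with $a^{m_0}\geq2r$. Then $\ell_{m_0}\leq Cb(r)$. The triangle inequality gives $|g_m(x+iu)|\leq g_m(x)e^{2u^2}$, which we use for $m\leq m_0$. For $m>m_0$, expand $\log g_m$ about $x$. The first order term is purely imaginary, so \eqref{tay} gives
\[
|g_m(x+iu)|\leq g_m(x)\exp(Cu^2r^2a^{-2m}).
\]
Since $d_m\leq D^{m-m_0}\ell_{m_0}$, we have $\sum_{m>m_0}d_mr^2a^{-2m}\leq C\ell_{m_0}$. With (ii), this proves (iii). Finally, (iv) follows from \eqref{tay} and $d_m\leq D^{m-p}\ell_p$.
\end{proof}

Now put
\[
T_j=a^j,\qquad\beta_j=\ell_{8j},\qquad\gamma_j=\Gamma_{8j},\qquad N_j=T_j^2/\beta_j,\qquad\kappa=\frac1{144C_0}.
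\]
Choose $j_0\geq1$ with $\sum_{j\geq j_0}e^{-\kappa N_j}\leq1/2$, and define
\begin{equation}\label{bad}
f(x)=c_*\Big[\Gamma_0(x)+\sum_{j\geq j_0}e^{-\kappa N_j}\gamma_j(x)\cos(T_jx)\Big],
\end{equation}
where $c_*$ is the normalizing constant. Then $c_*\Gamma_0/2\leq f\leq3c_*\Gamma_0/2$, so $f$ is a symmetric density in $\mathcal F_b$.

Let $w(x)=e^{|x|}\Gamma_0(x)$. The next lemma shows that an imaginary shift of $f$ isolates a single term of \eqref{bad}.

\begin{lemma}\label{shift}
\begin{itemize}
\item[(i)] The function $f$ is entire. For every $U>0$, $|f(x+iu)|\leq C_Uw(x)$ whenever $|u|\leq U$.
\item[(ii)] For $y\in[2,3]$, put
\[
u=\kappa yT_j/\beta_j,\qquad t=T_j(1+2\kappa y),\qquad V=\tfrac12c_*\exp\{-\kappa N_j+T_ju+\beta_ju^2\}.
\]
Then $V\geq\frac12c_*e^{\kappa N_j}$ and, for all large $j$, uniformly in $y$,
\[
\big|V^{-1}f(x-iu)-\gamma_j(x)e^{itx}\big|\leq T_j^{-3}w(x),\qquad x\in\R .
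\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{gam}(iii) to each term. The series $\sum_j\exp\{-\kappa N_j+T_jU+C_0U^2\beta_j\}$ converges, and $b(|x|+U)=o(|x|)$.

(ii) Write $T=T_j$ and $\beta=\beta_j$. We have $u\leq T$, $t=T+2\beta u$ and $Tu=\kappa yN_j$. The last identity gives the bound on $V$. If $|x|\leq T^3$, then $b(|x|+u)\leq\beta$. If $|x|>T^3$, then $u^2\leq|x|^{2/3}$, and for large $j$,
\begin{equation}\label{far}
C_0u^2[\beta+b(|x|+u)]\leq|x|/2 .
\end{equation}
By Lemma \ref{gam}(iii), the $l$th term of the sum in \eqref{bad}, evaluated at $x-iu$, therefore has modulus at most $w(x)\exp(\kappa N_jE_l)$, where
\[
E_l=-\frac{\rho^2}{\tau}+y\rho+C_0\kappa y^2(1+\tau),\qquad\rho=\frac{T_l}T,\quad\tau=\frac{\beta_l}\beta .
\]
If $l<j$, then $\rho\leq1/4$ and $\tau\leq1$, so $E_l\leq7/8$. The same bound covers the term $\Gamma_0$. If $l>j$, then $\tau\leq D^{l-j}\leq\rho/4$, so $E_l\leq-\rho/2$. After division by $V$, the terms other than the $j$th thus total at most $Cje^{-\kappa N_j/8}w(x)$.

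The $j$th term contributes
\[
\gamma_j(x-iu)e^{-\beta u^2}\big(e^{iTx}+e^{-2Tu}e^{-iTx}\big)
\]
to $V^{-1}f(x-iu)$. For $|x|\leq T^3$, Lemma \ref{gam}(iv) with $a^{2p}=T^{16}$ shows that this equals $\gamma_j(x)e^{itx}(1+O(\beta T^{-4}))$. For $|x|>T^3$, both this term and $\gamma_j(x)$ have modulus at most $2e^{-T^3/2}w(x)$, by \eqref{far}. All the errors are $o(T^{-3})w(x)$.
\end{proof}

We are now ready for the main theorem.

\begin{theorem}\label{main}
Let $k\geq2$, and let $b:[0,\infty)\to[1,\infty)$ be nondecreasing with $b(x^2)\leq Db(x)$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\int_1^\infty dx/(xb(x))<\infty$.
\item[(b)] For all $f_1,\ldots,f_k\in\mathcal F_b$ and every rank $r$, $\mu_{M_r}$ has an unbiased estimator.
\item[(c)] For every common error density $f\in\mathcal F_b$, $\mu_M$ has an unbiased estimator.
\end{itemize}
\end{theorem}

\begin{proof}
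Assume (a), and let $f$ satisfy \eqref{class}. Splitting $\int e^{y|x|}f(x)\,dx$ at $|x|=\sqrt y$ gives
\[
\log\E e^{y|\varepsilon|}\leq C+y^{3/2}+Cy^2/b(\sqrt y),\qquad y\geq1 .
\]
So \eqref{cond} holds, and Theorem \ref{exist} gives (b). Clearly (b) implies (c).

Assume (c), and let $\delta$ be unbiased for $\mu_M$ under the density \eqref{bad}. Let $F$ be the corresponding distribution function. Put $w_U(x)=\sup_{|s|\leq U}w(x-s)$. Since $e^{x^2}\Gamma_0(x)$ is positive and nonincreasing in $|x|$,
\[
w_U(x)\leq C_U\big[f(x-U-1)+f(x+U+1)\big].
\]
The integrability of $\delta$ at the $2^k$ points $\um$ with coordinates $\pm(U+1)$ therefore gives
\begin{equation}\label{dom}
\int|\delta(\ux)|\prod_{l=1}^kw_U(x_l)\,d\ux<\infty,\qquad\forall\,U>0 .
\end{equation}
Unbiasedness means that
\[
\int\delta(\ux)\prod_lf(x_l-\mu_l)\,d\ux=\sum_{p=1}^k\mu_p\int_{\{M=p\}}\prod_lf(x_l-\mu_l)\,d\ux .
\]
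By \eqref{dom} and Lemma \ref{shift}(i), both sides are entire functions of $\um$. So the identity holds on $\mathbb C^k$, as does $\int\prod_lf(x_l-\mu_l)\,d\ux=1$.

Let $j$ be large, let $y,u,t,V$ be as in Lemma \ref{shift}(ii), and let $s\in[0,1]$. Substitute $\um=(s+iu,s-iu,s,\ldots,s)$ and divide by $V^2$. The right side becomes
\[
\frac s{V^2}+\frac{iu}{V^2}\iint\operatorname{sgn}(x_1-x_2)\,F(\max(x_1,x_2))^{k-2}f(x_1-iu)f(x_2+iu)\,dx_1dx_2 .
\]
Apply Lemma \ref{shift}(ii) and its complex conjugate on both sides. On the right we may also replace $\gamma_j(x)$ by $e^{-\beta_jx^2}$. Indeed, their $L^1$ distance is $O(T_j^{-3})$, by Lemma \ref{gam}(iv) and $\gamma_j(x)\leq e^{-\beta_jx^2}$. Uniformly in $y$ and $s$, we get
\begin{equation}\label{ident}
\begin{split}
&\int\delta(\ux)e^{it(x_1-x_2)}\gamma_j(x_1-s)\gamma_j(x_2-s)\prod_{l\geq3}f(x_l-s)\,d\ux\\
&\hspace{4cm}=-2u\int_0^\infty q_j(\xi)\sin(t\xi)\,d\xi+O(T_j^{-2}),
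\end{split}
\end{equation}
where
\[
q_j(\xi)=\int F(x)^{k-2}e^{-\beta_jx^2}e^{-\beta_j(x-\xi)^2}dx .
\]
Young's inequality gives $\|q_j''\|_1\leq C$. Also $q_j(0)\geq c\beta_j^{-1/2}$, since $F\geq1/2$ on $[0,\infty)$. After two integrations by parts, the right side of \eqref{ident} is
\[
-\frac{2\kappa q_j(0)}{\beta_j}\cdot\frac y{1+2\kappa y}+O(T_j^{-1}).
\]

Choose a real $\psi\in C_c^\infty(2,3)$ such that
\[
\int\psi(y)\,dy=0,\qquad\int\frac{y\,\psi(y)}{1+2\kappa y}\,dy=-1 .
\]
The first condition and the smoothness of $\psi$ imply
\[
\Big|\int\psi(y)e^{iT_j(1+2\kappa y)\xi}dy\Big|\leq Ce_j(\xi),\qquad e_j(\xi)=\min\{T_j|\xi|,(T_j|\xi|)^{-1}\}.
\]
Moreover, Lemma \ref{gam}(ii) gives
\[
\int_0^1\gamma_j(x_1-s)\,ds\leq w_1(x_1)\int(1+x^2)^{1-\beta_j}e^{-|x|}dx\leq C\beta_j^{-1/2}w_1(x_1).
\]
Multiply \eqref{ident} by $\beta_j^{1/2}\psi(y)$, and integrate over $y\in[2,3]$ and $s\in[0,1]$. The preceding bounds yield
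\[
\frac c{\beta_j}\leq C\int|\delta(\ux)|\,e_j(x_1-x_2)\prod_{l=1}^kw_1(x_l)\,d\ux+\frac{C\beta_j^{1/2}}{T_j}.
\]
As $T_j$ grows geometrically, $\sum_je_j(\xi)$ is bounded in $\xi$. Summing over $j$ and using \eqref{dom}, we get $\sum_j1/\beta_j<\infty$. Finally, the integral of $1/(xb(x))$ over $[a^{8j},a^{8j+8}]$ is at most $16(\log a)/\beta_j$. This proves (a).
\end{proof}

\begin{remark}\rm
Take $b(x)=(\log(e+x))^p$ with $p\geq0$. An unbiased estimator exists throughout $\mathcal F_b$ exactly when $p>1$. For $p=1$, the symmetric analytic density \eqref{bad} decays faster than every normal density and admits no unbiased estimator of $\mu_M$, for any $k\geq2$.
\end{remark}

\section{An explicit estimator for bounded errors}

When the error is bounded, the series for $K$ can be inverted term by term. Let $f$ be a bounded density with mean zero and bounded support. By a change of scale we may assume that the support lies in $[-1,1]$. For a zero $z$ of $\varphi$, define
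\begin{equation}\label{hz}
h_z(x)=\frac{e^{izx}}{iz}\times
\begin{cases}
I(x>0),&\text{if }\im z\geq0,\\
-I(x<0),&\text{if }\im z<0,
\end{cases}
\qquad
N_z=\sup_{r\geq1+|\im z|}\frac{n(\re z,r)}r .
\end{equation}
The following lemma limits the clustering of the zeros. Comparing dense intervals with a logarithmic integral is an idea familiar from the theory of Beurling and Malliavin (1967).

\begin{lemma}\label{clus}
We have $\sum_zN_z|z|^{-2}<\infty$.
\end{lemma}

\begin{proof}
Put $U(t)=-\log|\varphi(t)|\geq0$. The function $e^{i\zeta}\varphi(\zeta)$ is bounded and analytic in the upper half-plane, so $\int U(t)(1+t^2)^{-1}dt<\infty$ (Garnett, 1981, Chapter II). Since $|\varphi(\zeta)|\leq e^{|\im\zeta|}$, Jensen's formula gives
\begin{equation}\label{cnt}
n(t,r)\leq3r+U(t),\qquad t\in\R,\ r>0 .
\end{equation}
By Lemma \ref{had}(i), we need only consider zeros with $N_z>100$.

For such a zero, put $t_z=\re z$, and let $R_z$ be the largest $r\geq1+|\im z|$ with $n(t_z,r)\geq100r$. Then $n(t_z,r)\leq100r$ for $r\geq R_z$, and so $N_z\leq100R_z$. By \eqref{cnt} at $t=0$, we have $100R_z\leq3(|t_z|+R_z)$. Hence $R_z\leq|t_z|/30$. For $t$ in the interval $I_z=[t_z-R_z,t_z+R_z]$, \eqref{cnt} with $r=2R_z$ gives $U(t)\geq94R_z$. Therefore
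\[
\frac{R_z^2}{t_z^2}\leq C\int_{I_z}\frac{U(t)}{1+t^2}\,dt .
\]

Take any finite collection of these zeros. Select disjoint intervals $I_z$ greedily, in decreasing order of length. Every zero $z'$ in the collection can then be assigned to a selected $z$ such that $I_{z'}$ meets $I_z$ and $R_{z'}\leq R_z$. This implies $|z'-t_z|\leq3R_z$. So at most $300R_z$ zeros are assigned to $z$, each with $N_{z'}\leq100R_z$ and $|z'|\geq|t_z|/2$. Their total contribution is at most $CR_z^2/t_z^2$. Summing over the disjoint intervals gives a bound that does not depend on the collection.
\end{proof}

\begin{theorem}\label{bdd}
Let $f$ be a bounded density with mean zero and bounded support. The series $H=\sum_zh_z$ converges unconditionally in the norm $\|g\|_*=\sup_s(\int_s^{s+1}|g|^2)^{1/2}$, and $H$ is a real corrector for $f$. If all the $f_i$ are of this kind, the resulting estimator \eqref{est} is unbiased and
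\[
\sup_{\um\in\R^k}\E_{\um}\big(\delta_r(\uX)-\mu_{M_r}\big)^2<\infty .
\]
\end{theorem}

\begin{proof}
We use Carleson's embedding theorem (Garnett, 1981, Chapter II). It concerns a positive measure $\nu$ on a half-plane that gives mass at most $Ch$ to every square of side $h$ resting on the boundary. The conclusion is that $\int|\Psi|^2d\nu\leq C'\|\Psi\|^2$ for every $\Psi$ in the Hardy space $H^2$ of the half-plane.

In the half-plane $\im\zeta>-1$, let $\nu$ put mass $1/N_z$ at each zero with $\im z\geq0$. If a square of side $h$ contains $p\geq1$ of these zeros, each of them has $1+\im z\leq h$ and $N_z\geq p/(2h)$. So the square has mass at most $2h$.

For $\psi\in L^2(0,1)$, put $\Psi(\zeta)=\int_0^1\psi(x)e^{i\zeta x}dx$. Its Hardy norm is at most $C\|\psi\|_2$. For $s\geq0$ and a finite collection $\mathcal Z$ of zeros with $\im z\geq0$, it follows that
\[
\Big|\int_0^1\psi(x)\sum_{z\in\mathcal Z}h_z(s+x)\,dx\Big|\leq\sum_{z\in\mathcal Z}\frac{|\Psi(z)|}{|z|}\leq C\|\psi\|_2\Big(\sum_{z\in\mathcal Z}\frac{N_z}{|z|^2}\Big)^{1/2}.
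\]
The zeros with $\im z<0$ are treated by reflection. Lemma \ref{clus} now gives the convergence. The sum is real because the zeros are symmetric under $z\mapsto-\bar z$.

Since $\varphi(z)=0$, both cases of \eqref{hz} give
\[
B_z(\theta):=\E h_z(\theta+\varepsilon)=\frac1{iz}\int_{-\theta}^\infty e^{iz(\theta+x)}f(x)\,dx .
\]
This function is continuous and vanishes for $|\theta|\geq1$. For $\im t<\im z$, Fubini's theorem gives
\[
\int B_z(\theta)e^{-it\theta}d\theta=\frac{\varphi(t)}{z(z-t)},
\]
and this extends to all $t$ by analyticity. The series $\sum_zB_z(\theta)$ converges uniformly to $\E H(\theta+\varepsilon)$. By Lemma \ref{had}, its sum has the same transform as $B$. Both functions are continuous, so \eqref{corr} holds.

Finally, $X_i-X_l$ has a density bounded by $\|f_i\|_\infty$ and supported in an interval whose length does not depend on $\um$. Hence $\E_{\um}H_i(X_i-X_l)^2\leq C\|H_i\|_*^2$. This gives both the hypothesis of Lemma \ref{uv} and the bound on the risk.
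\end{proof}

\begin{remark}\rm
For uniform errors on $(-1/2,1/2)$, the zeros are $2\pi j$ with $j\neq0$ an integer. Then $H(x)=(\frac12-\{x\})I(x>0)$, where $\{x\}$ is the fractional part of $x$. For every $k$, the estimator of $\mu_M$ is $Z_k-\frac12+\{Z_k-Z_{k-1}\}$.
\end{remark}

\section{Results for populations close to the exponential}

The exponential density lies far outside the scope of \eqref{cond}. One might attribute its unbiased estimator to the presence of a guarantee time. The next theorem shows that this is not enough, even when the density is almost exponential.

\begin{theorem}\label{expo}
For every $\eta\in(0,1)$ there is a density $f$, vanishing on $(-\infty,0)$, with
\[
(1-\eta)e^{-x}\leq f(x)\leq(1+\eta)e^{-x},\qquad x>0,
\]
such that, for every $k\geq2$, $\mu_M$ has no unbiased estimator when all errors have density $f$.
\end{theorem}

\begin{proof}
In this proof, $\widetilde g(s)=\int_0^\infty e^{-sx}g(x)\,dx$ is the Laplace transform.

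\emph{Step 1: the density.} For a small $\alpha>0$, and numbers $t_1\geq4$, $t_{j+1}\geq4t_j$ to be chosen, put
\[
A_j(s)=\frac{t_js}{s^2+s+t_j^2},\qquad Q_j=e^{-\alpha A_j}.
\]
On $\re s\geq0$ we have $\re A_j\geq0$, so $|Q_j|\leq1$. Since $A_j$ is the transform of an integrable function, $Q_j$ and $1/Q_j$ are transforms of finite signed measures on $[0,\infty)$.

Let $r_N$ have transform $s^{-1}\prod_{j\leq N}Q_j(s)$, so that $r_0=1$ on $(0,\infty)$. Put $\Delta_j=r_j-r_{j-1}$. Inversion on the imaginary axis gives
\[
\Delta_j(\xi/t_j)=\frac1{2\pi}\int e^{i\tau\xi}\,\frac{Q_j(it_j\tau)-1}{i\tau}\prod_{l<j}Q_l(it_j\tau)\,d\tau .
\]
The integrand has modulus at most $\min\{2/|\tau|,\alpha/|1-\tau^2|\}$, whose integral tends to zero with $\alpha$. Put $\eta'=\eta/6$, and fix $\alpha$ so that $|\Delta_j|\leq\eta'$ for every choice of the $t_j$.

Let $t_j\to\infty$ with the earlier $t_l$ fixed. By dominated convergence, $\Delta_j(\xi/t_j)$ converges uniformly in $\xi$ to a function that vanishes at infinity. Also $\Delta_j$ is continuous, with $\Delta_j(0)=0$. Starting from $a_1=1$, we can therefore choose successively $t_j$ and then $a_{j+1}\in(0,a_j)$ such that $|\Delta_j|\leq2^{-j}\eta'$ outside $(a_{j+1},a_j)$.

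It follows that $\sum_j|\Delta_j|\leq2\eta'$. So $r_N$ converges boundedly on $(0,\infty)$ to a function $r$ with $|r-1|\leq\eta/3$ and $\widetilde r(s)=s^{-1}\prod_jQ_j(s)$. The density $f(x)=e^{-x}r(x)I(x>0)/\widetilde r(1)$ satisfies the stated bounds.

Put $L(s)=-\widetilde r\,'(s)/\widetilde r(s)=s^{-1}+\alpha\sum_jA_j'(s)$. For $s=\sigma+i\tau$ with $1/2\leq\sigma\leq1$,
\[
A_j'(s)=\frac{t_j(t_j^2-s^2)}{(s^2+s+t_j^2)^2},\qquad|A_j'(s)|\leq\frac{Ct_j}{(1+||\tau|-t_j|)^2}.
\]
Consequently,
\begin{equation}\label{Lb}
|L(\sigma+i\tau)|\leq C(1+|\tau|),\qquad\lim_{j\to\infty}\frac{L(1+i(t_j+\tau))}{t_j}=-\frac{2\alpha}{(3+2i\tau)^2}.
\end{equation}

\emph{Step 2: a consequence of unbiasedness.} Suppose that $\delta$ is unbiased, and put $h(\ux)=\max_lx_l-\delta(\ux)$. Then $h(\ux)e^{-\sum x_l}$ is integrable on $(0,\infty)^k$. With $F$ the distribution function of $f$,
\begin{equation}\label{hb}
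\E_{\um}h(\uX)=\sum_{p=1}^k\int(x-\mu_p)f(x-\mu_p)\prod_{l\neq p}F(x-\mu_l)\,dx .
\end{equation}
For $g\in C_c^\infty(0,\infty)$, put $v(x)=e^xg(x)$. Let $P_N\in L^1(0,\infty)$ have transform $s\widetilde v(s)/\prod_{j\leq N}Q_j(s)$. The transforms of $P_N*r$ and $P_N*(xr)$ are
\[
\widetilde v\prod_{j>N}Q_j\qquad\text{and}\qquad L\widetilde v\prod_{j>N}Q_j .
\]
Invert the first on $\re s=0$ and the second on $\re s=1/2$, and let $N\to\infty$. With $\pi_N(x)=\widetilde r(1)e^{-x}P_N(x)$, dominated convergence gives, uniformly in $x>0$,
\[
\pi_N*f=g+o(1)e^{-x},\qquad\pi_N*(xf)=\mathcal Tg+o(1)e^{-x/2}.
\]
Here $\mathcal Tg$ has transform $L(1+s)\widetilde g(s)$, and $|\mathcal Tg(x)|\leq C_ge^{-x/2}$.

Given $g_1,\ldots,g_k\in C_c^\infty(0,\infty)$, integrate \eqref{hb} in $\um$ against the product of the corresponding functions $\pi_N$. Fubini's theorem applies, because $\E_{\um}|h|\leq Ce^{\sum\mu_l}$ on $[0,\infty)^k$. Letting $N\to\infty$, we obtain
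\begin{equation}\label{weak}
\int h(\ux)\prod_lg_l(x_l)\,d\ux=\sum_{p=1}^k\int\mathcal Tg_p(x)\prod_{l\neq p}G_l(x)\,dx,\qquad G_l(x)=\int_0^xg_l .
\end{equation}

\emph{Step 3: the contradiction.} Take a complex $\psi\in C_c^\infty(1,2)$, and put $\Psi(\tau)=\widetilde\psi(i\tau)$. Choose $G_1(x)=\psi(x)e^{it_jx}/t_j$ and $G_2=\overline{G_1}$. For $l\geq3$, let $g_l$ be a fixed function in $C_c^\infty(0,1)$ with integral one.

As $j\to\infty$, the left side of \eqref{weak} tends to zero by the Riemann--Lebesgue lemma. On the right, the terms with $p\geq3$ are $O(t_j^{-2})$. By Parseval's formula and \eqref{Lb}, the first two terms add up to
\[
-\frac1\pi\int\frac{t_j+\tau}{t_j^2}\,\im L(1+i(t_j+\tau))\,|\Psi(\tau)|^2d\tau
\ \longrightarrow\ -\frac{24\alpha}\pi\int\frac{\tau|\Psi(\tau)|^2}{(9+4\tau^2)^2}\,d\tau .
\]
Take $\psi(x)=\psi_0(x)e^{i\lambda x}$ with $\psi_0\neq0$ fixed. As $\lambda\to\infty$, the last integral is asymptotic to a positive multiple of $\lambda^{-3}$. So the limit is nonzero for a large fixed $\lambda$, which is a contradiction.
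\end{proof}

\section{Closing remarks}

We have found the tail condition under which the bias caused by selection can be removed for every shape of the error density. Under \eqref{test}, an unbiased estimator exists for any number of populations and any rank. When \eqref{test} fails, the same tail bound allows a density with no unbiased estimator, even for two populations. For heavier tails existence depends on finer properties of the density, as the exponential law and Theorem \ref{expo} show.

Three limitations should be noted. First, Theorem \ref{main} is a criterion for tail classes and does not classify individual densities. Second, Theorem \ref{exist} makes no claim about variance; we have bounded the risk only for errors with bounded support. Third, the negative results concern estimators based on $\uX$. They do not exclude estimators that use further observations from each population.

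We have also taken the scale to be known. For exponential populations, Masihuddin and Misra (2021) remove this assumption by means of an independent gamma statistic. It remains open whether an unknown scale can be accommodated for every density satisfying \eqref{cond}, given enough observations from each population.

\end{document}
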